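\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Efficiency for Automatic Debiased\\
Machine Learning with Nonparametric M-Estimands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van der Laan, Bibaut, Kallus and Luedtke showed that the automatic debiased
machine learning (autoDML) estimator of a smooth functional of a nonparametric
M-estimand is asymptotically linear, regular and efficient. Their proof has two
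separate parts: an expansion of the bias of the estimator, and a longer
calculation of the pathwise derivative of the parameter. We give a proof in
which one estimate does both jobs. The estimator is an empirical mean of a
Lagrangian, and the parameter is a population mean of the same Lagrangian,
whatever the value of the multiplier. A single application of the scalar mean
value theorem bounds the bias of this Lagrangian. At the empirical measure the
bound gives asymptotic linearity, and at a perturbed distribution it gives the
efficient influence function. The proof covers the full theorem, including
nuisance-dependent losses, nonsmooth losses and the doubly robust case, and it
weakens the boundedness condition on the Riesz representer.
\end{abstract}

\section{Introduction}

Many statistical targets are scalar summaries of a function that minimizes an
expected loss. Average treatment effects, averages of conditional quantiles and
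survival probabilities are all of this kind. When the function is fitted by a
flexible learning method, its regularization bias usually passes to the summary
at first order, and a correction is needed before normal approximations apply
\citep{bickel1993}.

Automatic debiasing obtains the correction from a second learning problem, whose
solution is a Riesz representer. \citet{cns2022} developed this method for
functionals of regressions. \citet{vdl2025}, hereafter VBKL, extended it to risk
minimizers over general normed spaces, with losses that may involve nuisance
parameters, by taking the representer in the inner product given by the Hessian
of the risk. Their main result (Theorem~3 there) states that the corrected
estimator is asymptotically linear, regular and efficient.

This result makes one assertion about the estimator and another about the
parameter, and VBKL prove them separately. For the estimator, they establish
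three functional Taylor lemmas and combine them into a von Mises expansion. For
the parameter, they start again from the Taylor lemmas. They split the
first-order condition along a submodel into three differences, expand each,
expand the target, join the results through the representer, and invoke a lemma
of \citet{lc2024} to reach general submodels. The purpose of this note is to
show that the second round of expansions can be omitted, and that the first can
be done in one step.

\subsection{Contributions of this work}

We give a self-contained proof of the main theorem of VBKL. It differs from the
original in three ways.
\begin{enumerate}
\item[(i)] The three Taylor lemmas and their combination are replaced by the
mean value theorem for one function on $[0,1]$.
\item[(ii)] The first-order condition is never expanded along a submodel. The
parameter is written as a one-step estimator whose correction vanishes, so its
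derivative can be read from the bias bound already proved.
\item[(iii)] The representer need only be a limit of bounded directions, and
representers at distributions other than the true one play no role.
\end{enumerate}
Besides elementary calculus, we use only textbook results on which the original
theorem also rests: the Riesz representation theorem, the central limit theorem,
Le Cam's third lemma and the convolution theorem.

Section~\ref{sec:overview} describes the argument and its antecedents.
Section~\ref{sec:bias} gives the conditions, the bias bound and the efficient
influence function, and Section~\ref{sec:theory} gives the main theorem.
Appendix~\ref{app:conditions} compares our conditions with those of VBKL. The
whole proof is in Appendices~\ref{app:bias} and~\ref{app:main}.

\section{Overview of the argument}\label{sec:overview}

\subsection{Proposed approach}

We observe independent $Z_1,\dots,Z_n$ with law $P_0\in\cP$ and empirical
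measure $P_n$. We write $Pf=\int f\,dP$, abbreviate the subscript $P_0$ to $0$,
and let $\|\cdot\|_2$ denote the norm of $L^2(P_0)$ and $L^2_0(P_0)$ its
mean-zero subspace. The model is \emph{nonparametric}: for every bounded
$S\in L^2_0(P_0)$, the tilt $(1+\eps S)\,dP_0$ belongs to $\cP$ for all small
$\eps$.

Let $\cH$ and $\cN$ be normed linear spaces, with both norms written
$\|\cdot\|$. Given a loss $\ell$, a nuisance parameter $\eta_P\in\cN$ and a
known map $m$, put
\[
L_P(\theta,\eta)=P\ell_\eta(\cdot,\theta),\quad
\theta_P=\argmin_{\theta\in\cH}L_P(\theta,\eta_P),\quad
\psi_P(\theta)=Pm(\cdot,\theta),\quad
\Psi(P)=\psi_P(\theta_P).
\]
Let $\dot\ell_\eta(\theta)(\alpha)$ be the derivative of the loss at $\theta$ in
the direction $\alpha$, in the sense of Condition~\ref{A3} below. Since
$\theta_P$ minimizes a differentiable function over a linear space,
\begin{equation}\label{eq:foc}
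P\dot\ell_{\eta_P}(\theta_P)(\alpha)=0
\qquad\text{for all }P\in\cP\text{ and }\alpha\in\cH.
\end{equation}
Treat \eqref{eq:foc} as a constraint and $\alpha$ as its multiplier. The
Lagrangian for one observation, and its bias under $P_0$, are
\[
f_{\theta,\eta,\alpha}=m(\cdot,\theta)-\dot\ell_\eta(\theta)(\alpha),
\qquad
R(\theta,\eta,\alpha)=P_0f_{\theta,\eta,\alpha}-\Psi(P_0).
\]

Given estimators $\theta_n,\alpha_n\in\cH$ and $\eta_n\in\cN$, the autoDML
estimator is $\widehat\psi_n=P_nf_{\theta_n,\eta_n,\alpha_n}$. By
\eqref{eq:foc}, the parameter has the same form:
$\Psi(P)=Pf_{\theta_P,\eta_P,\alpha}$ for \emph{every} $\alpha\in\cH$. Therefore
\begin{align}
\widehat\psi_n-\Psi(P_0)
&=(P_n-P_0)f_{\theta_n,\eta_n,\alpha_n}+R(\theta_n,\eta_n,\alpha_n),
\label{eq:est}\\
\Psi(P)-\Psi(P_0)
&=(P-P_0)f_{\theta_P,\eta_P,\alpha}+R(\theta_P,\eta_P,\alpha).
\label{eq:par}
\end{align}
Asymptotic linearity is a statement about \eqref{eq:est}, and pathwise
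differentiability is a statement about \eqref{eq:par}. The same function $R$
appears in both, so it has to be bounded only once.

\subsection{Example}

\begin{example}[Linear functionals of a regression]
For the loss $\frac12\{y-\theta(x)\}^2$, the Lagrangian is the augmented
weighting function $m(z,\theta)+\alpha(x)\{y-\theta(x)\}$. If
$\psi_0(\theta)=P_0(\alpha_0\theta)$, then
$R=P_0\{(\alpha_0-\alpha)(\theta-\theta_0)\}$. Identity~\eqref{eq:par} is then
one half of double robustness: with the correct regression for $P$, the
augmented function has mean $\Psi(P)$ under $P$, even if its weight was computed
under $P_0$. This half holds for all M-estimands.
\end{example}

\subsection{Related work}

The framework, the estimator and the three theorems below are due to VBKL, apart
from the small changes described in Appendix~\ref{app:conditions}. Their
derivative calculation also uses \eqref{eq:foc} in a fixed direction. What we
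add is the reduction of that calculation to the bias bound through
\eqref{eq:par}, together with the short proof of the bound. \citet{leiner2026}
use a bias expansion of the same form for adaptively collected data, assuming
that the loss is twice differentiable pointwise.

The connection between orthogonal moments and influence functions is classical
\citep{newey1994,ceinr2022}. \citet[Theorem~1]{ckb2026} prove in general that
Neyman orthogonality implies pathwise differentiability. They assume that the
target and the nuisance are differentiable along a dense class of paths, and
that the estimating function is differentiable in $L^2(P_0)$ and bounded at the
truth. None of this is assumed here, and $L^2$ differentiability fails for
quantile losses with continuous outcomes. It is also well known that a von Mises
expansion yields a pathwise derivative under regularity conditions
\citep[Section~3.2]{kennedy2022}. That argument uses the influence function at
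the perturbed distribution. Here it would require control of the representer as
the distribution varies, which the free multiplier in \eqref{eq:par} makes
unnecessary.

The use of a Lagrangian with a fixed multiplier is borrowed from optimization
with differential equation constraints. There it gives derivatives of an
objective without derivatives of the state \citep{cea1986,ikp2008}, as well as
error representations for functionals \citep{br2001}. Our passage from tilts to
arbitrary paths is the Lipschitz argument of \citet[Lemma~2]{lc2024}, in the
direct form used by \citet{ckb2026}. It is short, and we write it out.

\section{Bias expansion and statistical efficiency}\label{sec:bias}

\subsection{Conditions on the loss and the target}

Let $\cH_\cP$ and $\cN_\cP$ be the convex hulls of $\{\theta_P:P\in\cP\}$ and
$\{\eta_P:P\in\cP\}$. Let $\rho:\cH\to[0,\infty]$ be a second norm, typically a
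supremum norm, and let $\cA=\{\alpha\in\cH:\rho(\alpha)<\infty\}$ be the space
of bounded directions. The conditions are numbered as in VBKL. They are to hold
with one constant $C<\infty$, for all $\theta,\theta'\in\cH_\cP$,
$\eta,\eta'\in\cN_\cP$, $h\in\cH$, $g\in\cN$ and $\alpha\in\cA$.

\begin{enumerate}[label=\textbf{A\arabic*)},ref=A\arabic*,series=A]
\item\label{A1} \emph{Identification.} For each $P\in\cP$, the minimizer
$\theta_P$ exists and is unique.

\item\label{A2} \emph{Smooth target.} The map $\psi_0$ has a Fr\'echet
derivative $\dot\psi_0(\theta)$ at $\theta$, and
\[
|\{\dot\psi_0(\theta')-\dot\psi_0(\theta)\}(h)|\le C\|\theta'-\theta\|\,\|h\|.
\]

\item\label{A3} \emph{Smooth risk.} There is a bounded linear map
$\dot\ell_\eta(\theta):\cH\to L^2(P_0)$ such that, for each $P\in\cP$, the risk
$L_P(\cdot,\eta)$ has Fr\'echet derivative
$\partial_\theta L_P(\theta,\eta)(h)=P\dot\ell_\eta(\theta)(h)$ at $\theta$. The
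map $\partial_\theta L_0(\cdot,\eta)$, with values in the dual of $(\cA,\rho)$,
is Fr\'echet differentiable at $\theta$. Its derivative is given by a symmetric
bilinear form $\partial_\theta^2L_0(\theta,\eta)$ on $\cH$, and
\[
|\{\partial_\theta^2L_0(\theta',\eta')-\partial_\theta^2L_0(\theta,\eta)\}(h,\alpha)|
\le C(\|\theta'-\theta\|+\|\eta'-\eta\|)\,\|h\|\,\rho(\alpha).
\]

\item\label{A4} \emph{Smoothness in the nuisance.} The map
$\partial_\theta L_0(\theta_0,\cdot)$, with values in the same dual, is
Fr\'echet differentiable at $\eta$, and
\[
|\{\partial_\eta\partial_\theta L_0(\theta_0,\eta)
-\partial_\eta\partial_\theta L_0(\theta_0,\eta_0)\}(g,\alpha)|
\le C\|\eta-\eta_0\|\,\|g\|\,\rho(\alpha).
\]

\item\label{A5} \emph{Neyman orthogonality.}
$\partial_\eta\partial_\theta L_0(\theta_0,\eta_0)=0$.

\item\label{A6} \emph{Curvature.} The form
$\langle\cdot,\cdot\rangle_0=\partial_\theta^2L_0(\theta_0,\eta_0)$ satisfies
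$\kappa_1\|h\|^2\le\langle h,h\rangle_0\le\kappa_2\|h\|^2$ for some constants
$0<\kappa_1\le\kappa_2<\infty$.
\end{enumerate}

By \ref{A6}, the completion $\overline\cH$ is a Hilbert space under
$\langle\cdot,\cdot\rangle_0$, with
$|\langle h,h'\rangle_0|\le\kappa_2\|h\|\|h'\|$. The Riesz representation
theorem gives a unique $\alpha_0\in\overline\cH$, the Hessian Riesz representer,
such that
\begin{equation}\label{eq:riesz}
\dot\psi_0(\theta_0)(h)=\langle\alpha_0,h\rangle_0\qquad(h\in\cH).
\end{equation}
We extend each $\dot\ell_\eta(\theta)$ to $\overline\cH$ by continuity.

\subsection{Bias of the Lagrangian and efficient influence function}

Set $\delta_{\rm lin}=0$ if $\psi_0$ is linear, and $\delta_{\rm lin}=1$
otherwise. Set $\delta_{\rm quad}=0$ if
$L_0(\theta_0+h,\eta_0)=L_0(\theta_0,\eta_0)+\frac12\langle h,h\rangle_0$ for
all $h\in\cH$, and $\delta_{\rm quad}=1$ otherwise.

\begin{theorem}[Bias bound]\label{thm:bias}
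Assume \ref{A1}--\ref{A6}. Let $\theta\in\cH_\cP$, $\eta\in\cN_\cP$ and
$\alpha\in\cA$, and write $u=\theta-\theta_0$ and $v=\eta-\eta_0$. Then
\[
\bigl|R(\theta,\eta,\alpha)-\langle\alpha_0-\alpha,u\rangle_0\bigr|
\le C\delta_{\rm lin}\|u\|^2
+C\rho(\alpha)\bigl\{\delta_{\rm quad}\|u\|^2+\|u\|\|v\|+\|v\|^2\bigr\}.
\]
\end{theorem}

This is the von Mises expansion of VBKL with the dependence on $\rho(\alpha)$
made explicit. To use it in \eqref{eq:par}, we need to know that $\theta_P$ and
$\eta_P$ stay close to their true values. Let
$d(P,Q)=\{\int(\sqrt{dP}-\sqrt{dQ})^2\}^{1/2}$ be the Hellinger distance.

\begin{enumerate}[label=\textbf{A\arabic*)},ref=A\arabic*,resume=A]
\item\label{A7} \emph{Continuity.} For $P,Q\in\cP$ in a Hellinger neighborhood
of $P_0$,
\[
\|\theta_P-\theta_0\|+\|\eta_P-\eta_0\|\le C\,d(P,P_0),
\qquad
|\Psi(P)-\Psi(Q)|\le C\,d(P,Q).
\]
For each $\alpha\in\cA$, the functions $m(\cdot,\theta)$ and
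$\dot\ell_\eta(\theta)(\alpha)$ define maps $\cH_\cP\times\cN_\cP\to L^2(P_0)$
that are continuous at $(\theta_0,\eta_0)$.

\item\label{A8} \emph{Approximable representer.} The representer $\alpha_0$ lies
in the closure of $\cA$ in $\overline\cH$.
\end{enumerate}

A \emph{path} with score $s\in L^2_0(P_0)$ is a family $Q_\eps\in\cP$, defined
for small $\eps>0$, such that
\begin{equation}\label{eq:qmd}
\int\Bigl\{\frac{\sqrt{dQ_\eps}-\sqrt{dP_0}}{\eps}-\frac12s\sqrt{dP_0}\Bigr\}^2
\longrightarrow0\qquad(\eps\downarrow0).
\end{equation}
A two-sided submodel consists of two such paths, with scores $s$ and $-s$.
Define
\[
\chi_0=m(\cdot,\theta_0)-\dot\ell_{\eta_0}(\theta_0)(\alpha_0)-\Psi(P_0).
\]
This function is square integrable by \ref{A3} and \ref{A7}. It has mean zero
because \eqref{eq:foc} at $P_0$ extends by continuity to $\alpha=\alpha_0$.

\begin{theorem}[Efficient influence function]\label{thm:eif}
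Assume \ref{A1}--\ref{A8}. Along every path $Q_\eps$ with score $s$,
\[
\eps^{-1}\{\Psi(Q_\eps)-\Psi(P_0)\}\longrightarrow P_0(\chi_0s).
\]
Thus $\Psi$ is pathwise differentiable at $P_0$, and $\chi_0$ is its efficient
influence function.
\end{theorem}

\section{Asymptotic theory for autoDML}\label{sec:theory}

An estimator $T_n$ is \emph{regular} if
$\sqrt n\{T_n-\Psi(Q_{1/\sqrt n})\}$, under sampling from $Q_{1/\sqrt n}$, has a
limit law that is the same for every path. The scores of the tilts form a dense
linear subspace of $L^2_0(P_0)$. Given Theorem~\ref{thm:eif}, the convolution
theorem \citep[Theorem~25.20]{vdv1998} therefore says that any such limit law is
$N(0,P_0\chi_0^2)$ convolved with a probability measure. A regular estimator is
\emph{efficient} if its limit law is $N(0,P_0\chi_0^2)$ itself.

Let $\chi_n=f_{\theta_n,\eta_n,\alpha_n}-P_nm(\cdot,\theta_n)$. The conditions
on the estimators are those of VBKL, with all stochastic orders taken under
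$P_0$.

\begin{enumerate}[label=\textbf{B\arabic*)},ref=B\arabic*]
\item\label{B1} \emph{Boundedness.} $\rho(\alpha_n)=O_p(1)$, and
$(\theta_n,\eta_n)\in\cH_\cP\times\cN_\cP$ with probability tending to one.
\item\label{B2} \emph{Rate for the nuisance.}
$\|\eta_n-\eta_0\|=o_p(n^{-1/4})$.
\item\label{B3} \emph{Rate for the M-estimand.} Either
$\delta_{\rm lin}=\delta_{\rm quad}=0$, or
$\|\theta_n-\theta_0\|=o_p(n^{-1/4})$.
\item\label{B4} \emph{Product rates.} Both
$\langle\alpha_0-\alpha_n,\theta_n-\theta_0\rangle_0$ and
$\|\theta_n-\theta_0\|\|\eta_n-\eta_0\|$ are $o_p(n^{-1/2})$.
\item\label{B5} \emph{Empirical process term.}
$(P_n-P_0)(\chi_n-\chi_0)=o_p(n^{-1/2})$.
\end{enumerate}

\begin{theorem}[Main theorem]\label{thm:main}
Under \ref{A1}--\ref{A8} and \ref{B1}--\ref{B5},
\[
\widehat\psi_n-\Psi(P_0)=P_n\chi_0+o_p(n^{-1/2}).
\]
The estimator $\widehat\psi_n$ is regular and efficient, and
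$\sqrt n\{\widehat\psi_n-\Psi(P_0)\}\to_dN(0,P_0\chi_0^2)$.
\end{theorem}

As VBKL observe, a plug-in estimator $P_nm(\cdot,\theta_n)$ equals
$\widehat\psi_n$ whenever $P_n\dot\ell_{\eta_n}(\theta_n)(\alpha_n)=0$. Their
targeted and sieve estimators solve this equation, so Theorem~\ref{thm:main}
also covers them when the corresponding triple satisfies \ref{B1}--\ref{B5}.

\section{Conclusion}

The efficiency of autoDML follows from one bound on the bias of a Lagrangian,
used once for the estimator and once for the parameter. Second derivatives of
the risk enter only through that bound and the definition of $\alpha_0$. The
argument needs no derivative of $P\mapsto\theta_P$ or $P\mapsto\eta_P$, and no
Hessian under any distribution other than $P_0$. Condition~\ref{B5} remains an
assumption, as in VBKL, and must be checked for the particular learning and
sample-splitting scheme in use.

\appendix

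\section{Discussion of conditions}\label{app:conditions}

This appendix checks that Theorem~\ref{thm:main} has the full strength of the
original. It is not needed for the proofs.

\paragraph{Smoothness and rates.}
VBKL state the inequalities in \ref{A3} and \ref{A4} for pairs of directions
whose norms sum to at most one. Rescaling each direction to norm $1/2$ gives our
form, with the constant multiplied by four. They display \ref{B4} as a sum and
discuss its terms as separate requirements, which is how we state it.
Cancellation between the terms cannot be allowed: for a linear target and a
quadratic loss that ignores $\eta$, the bias is exactly the first term.

\paragraph{The representer.}
In place of \ref{A8}, VBKL assume $\sup_{P\in\cP}\rho(\alpha_P)<\infty$, where
$\alpha_P$ is the representer under $P$. With $\rho$ defined on $\cH$, this
gives $\alpha_0\in\cA$ and hence \ref{A8}. One may instead allow
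$\alpha_0\in\overline\cH\setminus\cH$ and understand $\rho$ and the other
conditions to extend to that direction, as their proof then requires. Our proof
applies under this convention too, with $\alpha=\alpha_0$. Indeed, a tilt has
bounded density with respect to $P_0$, so \eqref{eq:foc} at a tilt extends to
$\overline\cH$ by continuity.

\paragraph{The model and the Lipschitz condition.}
We have given two phrases the meanings they have in the proof of VBKL. A
``nonparametric, convex'' model contains the small bounded tilts, which are the
submodels in that proof; we make no other use of convexity. Lipschitz continuity
of $\Psi$ ``at $P_0$'' is the two-point inequality in \ref{A7}, which is the
hypothesis of the lemma they cite from \citet{lc2024}. We use this inequality
only in the last paragraph of the proof of Theorem~\ref{thm:eif}. Without it,
all conclusions still hold relative to the tilts. The next example shows that
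the theorem is false under the natural weaker reading of either phrase.

\begin{example}[Weaker readings do not suffice]
Under $P_0$, let $X$ be a uniform random sign and $Y$ an independent standard
normal variable. Take $\cH=\mathbb R$, $\rho=|\cdot|$, no nuisance, the loss
$\frac12(\theta-x)^2$, and $\theta_n=\alpha_n=0$. Then $\theta_P=PX$ and
$|\theta_P|\le2d(P,P_0)$. In each case below the target is linear,
$\alpha_0=0$, $\sup_P|\alpha_P|\le2$, and \ref{B1}--\ref{B5} hold.

(a) \emph{A one-point Lipschitz bound.} Let $\cP=\{P\ll P_0:P|Y|\le2\}$, which
is convex and contains the small tilts, and let $m(z,\theta)=\theta y$. Then
$\Psi(P)=(PX)(PY)$, $\chi_0=0$ and $|\Psi(P)-\Psi(P_0)|\le4d(P,P_0)$. Under
$Q_\eps$, let $X$ have mean $\eps$ and, independently, let
\[
Y\sim(1-\eps^4)N(0,1)+\eps^4N(\eps^{-4},1).
\]
This law lies in $\cP$ and is within Hellinger distance $\sqrt2\,\eps^2$ of the
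tilt by $X$, so it defines a path with score $X$. But $\Psi(Q_\eps)=\eps$. The
estimator $\widehat\psi_n=0$ has scaled error $-1$ along this path and $0$ under
$P_0$, so it is not regular.

(b) \emph{A convex model with dense scores.} Let
$\cP=\{P\ll P_0:P|Y|<\infty,\ PY=0\}$ and $m(z,\theta)=y$, so that
$\Psi\equiv0$. Every bounded $S\in L^2_0(P_0)$ is a score: mix the tilt by $S$
with mass $\eps^4$ on a copy of $P_0$ in which $Y$ is shifted so that the
mixture has $PY=0$. Along this path $\sqrt n\,\widehat\psi_n=\sqrt n\,P_nY$ has
limit law $N(P_0(SY),1)$, by \eqref{eq:lecam} below. This depends on $S$, so the
estimator is again not regular.
\end{example}

\section{Proofs for Section~\ref{sec:bias}}\label{app:bias}

\subsection{Proof of the bias bound}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Write $G(\theta',\eta')=\partial_\theta L_0(\theta',\eta')(\alpha)$, and for
$t\in[0,1]$ define
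\[
\varphi(t)=\psi_0(\theta_0+tu)-G(\theta_0+tu,\eta)-G(\theta_0,\eta_0+tv).
\]
The two segments lie in the convex sets $\cH_\cP$ and $\cN_\cP$, so $\varphi$ is
differentiable by \ref{A2}--\ref{A4}. In $\varphi(1)-\varphi(0)$ the terms
$G(\theta_0,\eta)$ cancel, and $G(\theta_0,\eta_0)=0$ by \eqref{eq:foc}. What
remains is
$\psi_0(\theta)-G(\theta,\eta)-\psi_0(\theta_0)=R(\theta,\eta,\alpha)$. By the
mean value theorem there is $t\in(0,1)$ such that, with
$\bar\theta=\theta_0+tu$ and $\bar\eta=\eta_0+tv$,
\[
R(\theta,\eta,\alpha)=\varphi'(t)
=\dot\psi_0(\bar\theta)(u)
-\partial_\theta^2L_0(\bar\theta,\eta)(u,\alpha)
-\partial_\eta\partial_\theta L_0(\theta_0,\bar\eta)(v,\alpha).
\]
The conditions bound these three terms directly:
\begin{align*}
|\dot\psi_0(\bar\theta)(u)-\langle\alpha_0,u\rangle_0|
&\le C\delta_{\rm lin}\|u\|^2
&&\text{by \ref{A2} and \eqref{eq:riesz}},\\
|\partial_\theta^2L_0(\bar\theta,\eta)(u,\alpha)-\langle\alpha,u\rangle_0|
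&\le C\rho(\alpha)\|u\|\,(\|v\|+\delta_{\rm quad}\|u\|)
&&\text{by \ref{A3}},\\
|\partial_\eta\partial_\theta L_0(\theta_0,\bar\eta)(v,\alpha)|
&\le C\rho(\alpha)\|v\|^2
&&\text{by \ref{A4} and \ref{A5}}.
\end{align*}
In the first line, $\dot\psi_0$ is constant if $\delta_{\rm lin}=0$. In the
second, we replace $\eta$ by $\eta_0$ first and $\bar\theta$ by $\theta_0$
afterwards. The latter replacement costs nothing if $\delta_{\rm quad}=0$, since
$\partial_\theta^2L_0(\cdot,\eta_0)$ is then constant. Adding the three bounds
proves the theorem.
\end{proof}

\subsection{Proof of pathwise differentiability}

\begin{proof}[Proof of Theorem~\ref{thm:eif}]
Fix a bounded $S\in L^2_0(P_0)$ and any $\alpha\in\cA$. Let
$dP_\eps=(1+\eps S)\,dP_0$, and write $\theta_\eps,\eta_\eps$ for
$\theta_{P_\eps},\eta_{P_\eps}$. Identity~\eqref{eq:par} becomes
\[
\eps^{-1}\{\Psi(P_\eps)-\Psi(P_0)\}
=P_0(Sf_{\theta_\eps,\eta_\eps,\alpha})
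+\eps^{-1}R(\theta_\eps,\eta_\eps,\alpha).
\]
Since $|\sqrt{1+x}-1|\le|x|$, Condition~\ref{A7} gives
$\|\theta_\eps-\theta_0\|+\|\eta_\eps-\eta_0\|\le C\eps\|S\|_2$. By the
continuity in \ref{A7} and $P_0S=0$, the first term on the right tends to
\[
P_0(Sf_{\theta_0,\eta_0,\alpha})
=P_0(\chi_0S)+P_0\{S\,\dot\ell_{\eta_0}(\theta_0)(\alpha_0-\alpha)\}.
\]
By Theorem~\ref{thm:bias}, the second is at most
$\kappa_2C\|S\|_2\|\alpha_0-\alpha\|+O(\eps)$ in absolute value. Hence
\[
\limsup_{\eps\downarrow0}
\Bigl|\frac{\Psi(P_\eps)-\Psi(P_0)}{\eps}-P_0(\chi_0S)\Bigr|
\le\bigl(\|\dot\ell_{\eta_0}(\theta_0)\|_{\rm op}+\kappa_2C\bigr)
\|S\|_2\,\|\alpha_0-\alpha\|.
\]
The left side does not depend on $\alpha$, so it is zero by \ref{A8}.

Now let $Q_\eps$ be any path, with score $s$. The tilt $P_\eps$ satisfies
\eqref{eq:qmd} with score $S$, because $\sqrt{1+\eps S}=1+\eps S/2+O(\eps^2)$
uniformly. Subtracting the two expansions gives
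$d(Q_\eps,P_\eps)/\eps\to\frac12\|s-S\|_2$. The Lipschitz bound on $\Psi$ and
the result for tilts then yield
\[
\limsup_{\eps\downarrow0}
\Bigl|\frac{\Psi(Q_\eps)-\Psi(P_0)}{\eps}-P_0(\chi_0s)\Bigr|
\le\bigl(C/2+\|\chi_0\|_2\bigr)\|s-S\|_2.
\]
Bounded mean-zero functions $S$ are dense in $L^2_0(P_0)$, so the left side is
zero. By the same density, the gradient $\chi_0$ lies in the closed span of the
scores, and so it is the efficient influence function.
\end{proof}

\section{Proof for Section~\ref{sec:theory}}\label{app:main}

We use Le Cam's third lemma in the following form
\citep[Lemma~25.14 and Example~6.7]{vdv1998}. If $\phi\in L^2_0(P_0)$ and
statistics $U_n$ satisfy $U_n=\sqrt n\,P_n\phi+o_p(1)$ under $P_0$, then for
every path $Q_\eps$ with score $s$,
\begin{equation}\label{eq:lecam}
U_n\to_dN\bigl(P_0(\phi s),\,P_0\phi^2\bigr)
\quad\text{under sampling from }Q_{1/\sqrt n}.
\end{equation}

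\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the two terms on the right of \eqref{eq:est}. The function
$f_{\theta_n,\eta_n,\alpha_n}$ differs from $\chi_n$ by a constant, and
$P_0\chi_0=0$, so the first term is $P_n\chi_0+o_p(n^{-1/2})$ by \ref{B5}. The
second is $o_p(n^{-1/2})$ by Theorem~\ref{thm:bias} and \ref{B1}--\ref{B4}. This
proves the expansion, and the central limit theorem gives the limit law under
$P_0$.

Along a path with score $s$, \eqref{eq:lecam} shows that
$\sqrt n\{\widehat\psi_n-\Psi(P_0)\}\to_dN(P_0(\chi_0s),P_0\chi_0^2)$, while
$\sqrt n\{\Psi(Q_{1/\sqrt n})-\Psi(P_0)\}\to P_0(\chi_0s)$ by
Theorem~\ref{thm:eif}. The difference converges in law to $N(0,P_0\chi_0^2)$ for
every path, so $\widehat\psi_n$ is regular and efficient.
\end{proof}

\end{document}
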